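\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Nn}{\mathbb N}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\kk}{\mathsf k}
\newcommand{\alp}{{\boldsymbol\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Reconciling polynomial and Poincar\'e chaos on bounded intervals:\\ nearly orthogonal derivatives at logarithmic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
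On a bounded interval, polynomial chaos expansions converge geometrically for analytic models, but the derivatives of the basis are not orthogonal for the input distribution. Poincar\'e chaos expansions have orthogonal derivatives, but can converge slowly even for a linear model. L\"uthen et al.\ proved that no other chaos basis has a complete orthogonal system of derivatives.
In this paper, we show that this conflict disappears as soon as any tolerance is allowed, and we determine the price.
Let the input density be positive, continuous and piecewise $C^1$ on a compact interval. For every $0<\varepsilon\le1$, we construct an orthonormal basis whose normalized derivatives form a Riesz basis for the same measure, with condition number at most $1+\varepsilon$, and whose first $m+C\varepsilon^{-1}\log m+O(1)$ elements span all polynomials of degree less than $m$. Here $C$ is absolute, while the $O(1)$ term depends on the density and on $\varepsilon$.
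Conversely, for large degrees, every basis with this condition number needs on average at least $c\,\varepsilon^{-1}\log m$ additional elements.
For any number of independent inputs of this kind, the tensorized basis gives Sobol' indices exactly and derivative-based sensitivity measures within a factor $1+\varepsilon$, as weighted sums of squared coefficients.
\end{abstract}

\section{Introduction}

Global sensitivity analysis of an expensive computer model is usually carried out on a surrogate. Expansions in an orthonormal tensor basis are convenient for this purpose, because Sobol' indices are then obtained from sums of squared coefficients \cite{Sudret}. The standard choice is the polynomial chaos expansion (PCE). It owes its success to the approximation power of polynomials, which gives geometric convergence for analytic models with bounded inputs.

When an adjoint code is available, each run also returns the gradient of the model. One can then fit the partial derivatives by regression and compute derivative-based global sensitivity measures (DGSM) \cite{SK}. Both tasks call for a basis whose derivatives are orthogonal with respect to the input distribution. On a bounded interval, orthonormal polynomials do not have this property. The theory of gradient-enhanced regression has therefore been developed for Gaussian inputs by Peng et al.~\cite{PHD}, and with weights on the derivatives by Guo et al.~\cite{GNZ} and by Adcock and Sui~\cite{AS}.

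The Poincar\'e chaos expansion (PoinCE) of Roustant et al.~\cite{RGI} uses Sturm--Liouville eigenfunctions instead. L\"uthen et al.~\cite{L} proved that these form the only orthonormal basis, containing the constant function, whose derivatives are an orthogonal basis for the same measure. However, the eigenfunctions have zero derivative at the boundary, and this limits their accuracy; see Iserles and N{\o}rsett~\cite{IN} for the uniform case. For the model $f(x)=x$ with uniform input, the first $n$ terms miss a fraction $4/(\pi^2n)+o(1/n)$ of the DGSM, whereas PCE is exact with two terms. In the experiments of \cite{L}, PoinCE does not improve on PCE as a surrogate, and truncation biases the DGSM downwards. Roustant et al.~\cite{RLHS} recently recovered the convergence rates of polynomials by giving the derivatives a weight that vanishes at the boundary. This changes both the norm in which the gradient is fitted and the sensitivity measure that is computed. For the input measure itself, the uniqueness theorem seems to force a choice between accuracy and orthogonal derivatives.

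We show that this choice is forced only by \emph{exact} orthogonality. Our first result is a construction: for any tolerance $\varepsilon$, one orthonormal basis has derivatives that are orthogonal up to $\varepsilon$ and reproduces, for every $m$, the polynomials of degree less than $m$ with only $O(\varepsilon^{-1}\log m)$ additional functions (Theorem~\ref{thm:upper}). In particular, it converges at the same geometric rate as PCE. Our second result is that this overhead has the optimal order in both $\varepsilon$ and $m$, as $m$ tends to infinity (Theorem~\ref{thm:lower}). Both hold under the assumption on the input distribution made in \cite{L}.

The construction starts from the observation that differentiation acts on the sequence of PCE coefficients essentially as a weighted summation. Such operators are nearly diagonal in wavelet bases, so we apply a wavelet transform to the orthonormal polynomials \emph{along their degree}. Diagonal preconditioning by wavelets, with a bounded condition number, is classical \cite{Jaffard}. Wavelet techniques have also produced orthogonal polynomial Schauder bases with nearly minimal degrees \cite{LS,Skopina}, where the aim is uniform convergence. For one fixed $m$, Shen and Wang~\cite{SW} diagonalize the mass and stiffness matrices simultaneously on a polynomial space. Their functions change with $m$ and are not organized by degree, whereas total-degree truncation and degree adaptivity need a single basis that serves all degrees.

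Section~\ref{sec:back} fixes the setting, states the two theorems and derives their consequences for sensitivity analysis. Section~\ref{sec:constr} constructs the basis and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} discusses the limits of the results.

\section{Mathematical background and main results}\label{sec:back}

\subsection{Polynomial and Poincar\'e bases}

We work under the hypothesis of \cite{L}, after an affine change of variable.

\begin{assum}\label{ass}
The probability measure $\mu$ has a density $\rho=e^{-V}$ on $(-1,1)$, where $V$ is continuous and piecewise $C^1$ on $[-1,1]$.
\end{assum}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and also of $\ell^2$. Since $\rho$ is bounded above and below, $H^1(\mu)=\{f\in L^2(\mu):f'\in L^2(\mu)\}$ is the usual Sobolev space. Let $(p_k)_{k\ge0}$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. Let $\cP_m$ be the space of polynomials of degree less than $m$, and $P_m$ the orthogonal projector onto it.

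The Poincar\'e basis $(\varphi_k)$ consists of the eigenfunctions of $f\mapsto f''-V'f'$ with Neumann conditions. For the uniform probability measure $\mu_0$, it is given by $\varphi_0=1$ and
\begin{equation}\label{eq:cos}
\varphi_k(x)=\sqrt2\cos\big(z_k(x+1)\big),\qquad z_k=\pi k/2,\quad k\ge1 .
\end{equation}

\subsection{Bases with nearly orthogonal derivatives}

\begin{defn}
Let $(\psi_n)_{n\ge0}$ be an orthonormal basis of $L^2(\mu)$ contained in $H^1(\mu)$, with $\psi_0=1$, and put $\lambda_n=\|\psi_n'\|^2$. We call it an \emph{$\varepsilon$-Poincar\'e basis} if $(\psi_n'/\sqrt{\lambda_n})_{n\ge1}$ is a Riesz basis of $L^2(\mu)$ whose Gram matrix $G$ satisfies $\|G\|\,\|G^{-1}\|\le1+\varepsilon$.
\end{defn}

Because $G$ has unit diagonal, its spectrum lies in $[(1+\varepsilon)^{-1},1+\varepsilon]$. By \cite[Proposition 2]{L}, the only $0$-Poincar\'e basis is the Poincar\'e basis, up to order and signs.

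\begin{lem}\label{lem:crit}
In an $\varepsilon$-Poincar\'e basis, every $f\in H^1(\mu)$ satisfies $f'=\sum_n\ip f{\psi_n}\psi_n'$. Conversely, let $(\psi_n)\subset H^1(\mu)$ be an orthonormal basis of $L^2(\mu)$ with $\psi_0=1$. Suppose that for some positive numbers $\tilde\lambda_n$, $\kappa_-$, $\kappa_+$ and all $f\in H^1(\mu)$,
\[
\kappa_-\sum_{n\ge1}\tilde\lambda_n\ip f{\psi_n}^2\le\|f'\|^2\le\kappa_+\sum_{n\ge1}\tilde\lambda_n\ip f{\psi_n}^2 .
\]
Then $(\psi_n)$ is an $\varepsilon$-Poincar\'e basis with $1+\varepsilon=(\kappa_+/\kappa_-)^2$.
\end{lem}

\begin{proof}
Expand $f'=\sum_{n\ge1}c_n\psi_n'$ in the Riesz basis. By the Poincar\'e inequality, $\sum c_n\psi_n$ converges to $f-\ip f1$, so $c_n=\ip f{\psi_n}$. For the converse, apply the hypothesis to $f$ minus its partial sums. This shows that the $\psi_n'$ are complete, since every element of $L^2(\mu)$ is a derivative. The Gram matrix of $(\psi_n'/\tilde\lambda_n^{1/2})$ has its spectrum, and hence its diagonal, in $[\kappa_-,\kappa_+]$. After normalization the spectrum lies in $[\kappa_-/\kappa_+,\kappa_+/\kappa_-]$.
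\end{proof}

To compare a basis with PCE, let $r_n$ be the smallest $k$ such that $\ip{\psi_n}{p_k}\ne0$, and set
\[
N(m)=\#\{n:r_n<m\}.
\]
Thus $N(m)$ is the number of basis functions needed to span $\cP_m$. When all $N(m)$ are finite, we order the basis by nondecreasing $r_n$, so that $\cP_m\subset\operatorname{span}\{\psi_n:n<N(m)\}$. PCE has $N(m)=m$. PoinCE has $N(2)=\infty$, because of the Neumann conditions.

\begin{thm}[Existence]\label{thm:upper}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{ass}, for every $0<\varepsilon\le1$ there are an $\varepsilon$-Poincar\'e basis and a constant $C_1=C_1(\mu,\varepsilon)$ such that
\[
N(m)\le m+\frac C\varepsilon\log m+C_1\qquad\text{for all }m\ge1 .
\]
Moreover, each $p_k$ is a linear combination of at most $C_1\log(k+2)$ basis functions.
\end{thm}

\begin{thm}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Under Assumption~\ref{ass}, for every $\varepsilon>0$, every $\varepsilon$-Poincar\'e basis satisfies
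\[
\frac1M\sum_{m=1}^M\big(N(m)-m\big)\ge\frac c\varepsilon\log M\qquad\text{for all sufficiently large }M .
\]
\end{thm}

Hence, for $0<\varepsilon\le1$, the smallest possible value of $\limsup_m (N(m)-m)/\log m$ lies between $c/\varepsilon$ and $C/\varepsilon$, whatever the measure. Since $\varepsilon$ may be large in Theorem~\ref{thm:lower}, the normalized derivatives of a basis with $N(m)=m+o(\log m)$ never form a Riesz basis of $L^2(\mu)$.

\subsection{Consequences for sensitivity analysis}

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$, where each marginal satisfies Assumption~\ref{ass}. Take the bases $(\psi_{i,n})_n$ of Theorem~\ref{thm:upper} and set $\Psi_\alp=\psi_{1,\alpha_1}\otimes\dots\otimes\psi_{d,\alpha_d}$. This basis is exactly orthonormal, so the usual formulas for Sobol' indices \cite{Sudret} hold unchanged. Write $\partial_if=\partial f/\partial x_i$, and let $\nu_i=\|\partial_if\|^2$ be the DGSM of the $i$th input.

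\begin{cor}\label{cor}
Let $f=\sum_\alp c_\alp\Psi_\alp\in H^1(\mu)$ and $1\le i\le d$.
\begin{enumerate}
\item[(a)] The family $(\partial_i\Psi_\alp/\sqrt{\lambda_{i,\alpha_i}})_{\alpha_i\ge1}$ is a Riesz basis of $L^2(\mu)$ whose Gram matrix has condition number at most $1+\varepsilon$, for every $d$. Furthermore,
\[
\frac{\nu_i}{1+\varepsilon}\le\sum_{\alp}\lambda_{i,\alpha_i}c_\alp^2\le(1+\varepsilon)\,\nu_i .
\]
\item[(b)] Let $f_\cA=\sum_{\alp\in\cA}c_\alp\Psi_\alp$ for a finite set $\cA$. For every $g\in\operatorname{span}\{\Psi_\alp:\alp\in\cA\}$, we have $\|f-f_\cA\|\le\|f-g\|$ and
\[
\max\Big\{\|\partial_i(f-f_\cA)\|^2,\ \sum_{\alp\notin\cA}\lambda_{i,\alpha_i}c_\alp^2\Big\}\le(1+\varepsilon)\|\partial_i(f-g)\|^2 .
\]
\item[(c)] There is a constant $C_2$, depending on $\varepsilon$ and the marginals, such that the $\Psi_\alp$ with $\sum_i\alpha_i\le p+C_2\,d\log(p+2)$ span all polynomials of total degree at most $p$. A PCE of degree at most $p$ with $s$ terms, each involving at most $k$ inputs, has at most $s\,(C_2\log(p+2))^k$ terms in the basis $(\Psi_\alp)$.
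\end{enumerate}
\end{cor}

\begin{proof}
The family in (a) is the tensor product of one Riesz basis with $d-1$ orthonormal bases, so its Gram matrix is $G_i\otimes I$. Lemma~\ref{lem:crit}, applied in the variable $x_i$, and Fubini's theorem give $\partial_if=\sum c_\alp\partial_i\Psi_\alp$. This proves (a). Since $f$ and $f-g$ have the same coefficients outside $\cA$, (b) follows from (a). Part (c) is Theorem~\ref{thm:upper} applied in each variable.
\end{proof}

By (a), the rows of the derivative regressions of \cite{L} are isotropic up to $\varepsilon$ for designs drawn from $\mu$, and the DGSM formula of \cite{L} holds up to $\varepsilon$. By (b) and (c), for fixed $d$ and large $p$, a fraction $O(\log p/p)$ of additional terms suffices to match the best polynomial approximation of total degree $p$ of the model, and simultaneously, up to $\varepsilon$, that of each partial derivative.

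\section{Construction of the basis}\label{sec:constr}

In the proofs, $C$ denotes absolute constants whose value may change from line to line. We identify a function $f\in L^2(\mu)$ with its sequence $(\ip f{p_k})_{k\ge0}$, extended by zero to $\Zz$. For sequences we use the operators
\[
(\kk c)_k=kc_k,\qquad(\partial c)_k=c_{k-1}-c_{k+1},\qquad(\partial^{-1}c)_j=c_{j+1}+c_{j+3}+\cdots,
\]
the last one on finitely supported sequences.

\subsection{Differentiation in the polynomial chaos basis}

Let $D$ be the operator $f\mapsto f'$ in the basis $(p_k)$, and let $D_0$ be the same operator for $\mu_0$ and the normalized Legendre polynomials $p_k^0$. Put $s_k=\sqrt{k+1/2}$. The classical formula for the derivative of a Legendre polynomial reads
\begin{equation}\label{eq:D0}
(D_0c)_j=2s_j\,(s_{j+1}c_{j+1}+s_{j+3}c_{j+3}+\cdots).
\end{equation}
It is inverted by a bounded antisymmetric operator $A$ on $\ell^2(\Nn)$: if $y=D_0c$, then
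\begin{equation}\label{eq:A}
c_k=(Ay)_k:=\frac1{2s_k}\Big(\frac{y_{k-1}}{s_{k-1}}-\frac{y_{k+1}}{s_{k+1}}\Big)\qquad(k\ge1).
\end{equation}
(For $k=0$, the first term is omitted in the definition of $A$.) By density, \eqref{eq:A} holds on $H^1(\mu_0)$. We shall use Hardy's inequality in the following form: the matrix with entries $s_js_k^{-3}\mathbf 1_{k\ge j}$ is bounded on $\ell^2(\Nn)$.

The next result lets us treat all measures at once.

\begin{prop}\label{prop:transfer}
Under Assumption~\ref{ass}, the spaces $H^1(\mu)$ and $H^1(\mu_0)$ have the same coefficient sequences, and $D=(I+\cK)D_0$, where $\cK$ is compact and $I+\cK$ is invertible on $\ell^2(\Nn)$.
\end{prop}

\begin{proof}
Put $u_k=\sqrt{\rho(1)}\,p_k(1)>0$ and $v_k=(-1)^k\sqrt{\rho(-1)}\,p_k(-1)>0$. We have $D_{jk}=\ip{p_k'}{p_j}=0$ for $j\ge k$. Integrating $(p_jp_k)'\rho$ by parts gives
\begin{equation}\label{eq:Djk}
D_{jk}=u_ju_k-(-1)^{k-j}v_jv_k+\ip{V'p_k}{p_j}\qquad(j<k).
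\end{equation}
Integrating $((x\pm1)p_k^2)'\rho$ by parts, and using $\ip{xp_k'}{p_k}=k$, gives
\begin{equation}\label{eq:uv}
2u_k^2=2k+1-\ip{(x+1)V'p_k}{p_k},\qquad 2v_k^2=2k+1-\ip{(x-1)V'p_k}{p_k}.
\end{equation}
Since $\rho>0$, Rakhmanov's theorem \cite{Rakh} shows that the recurrence coefficients of $(p_k)$ converge to those of the Chebyshev polynomials. Therefore the moments of $p_k^2\,d\mu$ converge, and these measures tend weakly to the arcsine law. As $V'$ is bounded with finitely many discontinuities, both inner products in \eqref{eq:uv} converge. It follows that $\bar u_k=u_k/s_k$ has the form $1+\mathrm{const}/k+o(1/k)$. In particular $\bar u_k\to1$ and $\bar u_{k+1}-\bar u_{k-1}=o(1/k)$. The same holds for $\bar v_k=v_k/s_k$.

Let $c$ be finitely supported, $y=D_0c$ and $Y_j=y_j/(2s_j)$, so that $s_kc_k=Y_{k-1}-Y_{k+1}$ for $k\ge1$. Summation by parts in \eqref{eq:Djk} yields
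\begin{align*}
(Dc)_j={}&(u_j\bar u_{j+1}+v_j\bar v_{j+1})Y_j+(u_j\bar u_{j+2}-v_j\bar v_{j+2})Y_{j+1}\\
&+\sum_{k\ge j+2}\big[u_j(\bar u_{k+1}-\bar u_{k-1})+(-1)^{k-j}v_j(\bar v_{k+1}-\bar v_{k-1})\big]Y_k+\sum_{k>j}\ip{V'p_k}{p_j}c_k .
\end{align*}
The first line equals $(1+o(1))y_j+o(1)y_{j+1}$. In the first sum, the coefficient of $y_k$ is bounded by $s_js_k^{-3}$ times a null sequence in $k$, so this sum is a compact operator of $y$ by Hardy's inequality. In the last sum, each column of the matrix has norm at most $\|V'\|_\infty$. This sum is therefore a Hilbert--Schmidt operator applied to $\kk c$, and $\|\kk c\|\le C\|y\|$ by \eqref{eq:A}. Hence $Dc=(I+\cK)D_0c$ with $\cK$ compact.

By density of polynomials, every coefficient sequence $c$ of $H^1(\mu_0)$ defines an element of $H^1(\mu)$ with derivative $(I+\cK)D_0c$. Both $D$ and $D_0$ annihilate only the constants, and $D_0$ is onto. So $I+\cK$ is injective, and it is invertible by the Fredholm alternative. Finally, each $f\in H^1(\mu)$ has $f'=(I+\cK)D_0c$ for some such $c$, and thus differs from $c$ by a constant.
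\end{proof}

\subsection{A wavelet system on the integers}

We need finitely supported sequences with relative frequency resolution $1/L$ and only $O(L)$ oscillations. We obtain them from two standard tools: orthogonal two-channel filter banks \cite{Daub} and local cosine bases \cite{Malvar,CM}.

\begin{prop}\label{prop:lattice}
For every sufficiently large even integer $L$, there are an orthonormal family $(w_\gamma)$ in $\ell^2(\Zz)$ and numbers $\omega_\gamma$ with the following properties. Each index $\gamma$ has a level $l\ge1$ and a position $b\in\Zz$, and there are $2L$ indices for each pair $(l,b)$. With $h_l=2^{l+1}L$:
\begin{enumerate}
\item[(a)] $w_\gamma$, $\partial^{-1}w_\gamma$ and $\partial^{-2}w_\gamma$ are supported in $I_\gamma=[bh_l,(b+7)h_l)$, and $2\le2^l\omega_\gamma\le2\pi$;
\item[(b)] $\big\|\sum_\gamma a_\gamma(\omega_\gamma\partial^{-1}+\omega_\gamma^{-1}\partial)w_\gamma\big\|\le CL^{-1}\|a\|$ for every finitely supported $a$;
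\item[(c)] if $c\in\ell^2(\Zz)$ is orthogonal to all $w_\gamma$ of level at most $l$, then $\|\partial c\|\le C2^{-l}\|c\|$.
\end{enumerate}
\end{prop}

\begin{proof}
The operator $-\partial^2$ acts separately on the even and on the odd integers. On each of these two copies of $\Zz$ it is the Fourier multiplier $\sigma^2$, where $\sigma(\theta)=2|\sin(\theta/2)|$. It is therefore enough to build a family on one copy, with $L$ indices for each $(l,b)$, and to place it on both. We need supports in $[b2^lL,(b+7)2^lL)$ and two vanishing moments. In (b) the operator becomes $\sigma/\omega_\gamma-\omega_\gamma/\sigma$, and in (c) it becomes $\sigma$.

\emph{Step 1: the filters.} Let
\[
H(\theta)=\frac1{Z_L}\int_\theta^\pi\sin^5t\,\Big(\frac{\cos((L+1)t)}{\cos t}\Big)^4dt,
\]
where $Z_L$ is chosen so that $H(0)=1$. The quotient is an even polynomial in $\cos t$ of degree $L$. Hence $H$ is an even trigonometric polynomial of degree $4L+5$, with $0\le H\le1$ and $H(\theta)+H(\pi-\theta)=1$. The interval $|t-\pi/2|\le1/L$ shows that $Z_L\ge L^3/C$, so $H(\pi-y/2)\le Cy^6(L(\pi-y))^{-3}$ for $0\le y<\pi$. Together with $H\le1$, this gives
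\begin{equation}\label{eq:filter}
(\pi-y)^qH(\pi-y/2)\le CL^{-q}y^6\qquad(0\le y\le\pi,\ q=1,2,3).
\end{equation}
By the Fej\'er--Riesz lemma there is a real sequence $u$, supported in $[0,4L+5]$, with $|\hat u|^2=2H$. Put $v_k=(-1)^ku_{4L+5-k}$, so that $|\hat v(\theta)|^2=2H(\pi-\theta)$. The even translates of $u$ and $v$ form an orthonormal basis of $\ell^2(\Zz)$ \cite{Daub}. In other words, the maps defined by $\widehat{\mathsf Uc}(\theta)=\hat u(\theta)\hat c(2\theta)$ and $\widehat{\mathsf Vc}(\theta)=\hat v(\theta)\hat c(2\theta)$ are isometries with complementary orthogonal ranges. With $W_l=\mathsf U^{l-1}\mathsf V$ we obtain
\begin{equation}\label{eq:mra}
\ell^2=W_1\ell^2\oplus\dots\oplus W_l\ell^2\oplus\mathsf U^l\ell^2 .
\end{equation}

\emph{Step 2: local cosines.} Fix a smooth function $B$ supported in $[0,2]$, with $B(x)=B(2-x)$, and with $B(x)^2+B(x+1)^2=1$ on $[0,1]$. Let $\xi_j=\pi(j+\frac12)/L$. The sequences
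\[
e_{bj}(k)=\sqrt{2/L}\;B\Big(\frac{k+1/2}L-b\Big)\cos\Big(\xi_j\Big(k-bL+\frac{L+1}2\Big)\Big),\qquad b\in\Zz,\ 0\le j<L,
\]
form an orthonormal basis of $\ell^2(\Zz)$ \cite{Malvar}. For every even, $2\pi$-periodic, $1$-Lipschitz multiplier $\zeta$, we claim that
\begin{equation}\label{eq:mdct}
\Big\|\sum_{b,j}a_{bj}\,(\zeta-\zeta(\xi_j))\,e_{bj}\Big\|\le CL^{-1}\|a\| .
\end{equation}
Indeed, after three summations by parts, the Fourier transform of the sampled window is bounded by $CL(1+L|\xi|)^{-3}$, where $|\xi|$ is the distance to $2\pi\Zz$. Put $m_j(\xi)=\sum_ba_{bj}e^{-\mathrm ibL\xi}$. The Fourier transform of the sum in \eqref{eq:mdct} is bounded by
\[
CL^{-1/2}\sum_{j,\pm}|m_j(\xi)|\,(1+L|\xi\pm\xi_j|)^{-2}.
\]
By the Cauchy--Schwarz inequality, its square is at most $CL^{-1}\sum_{j,\pm}|m_j(\xi)|^2(1+L|\xi\pm\xi_j|)^{-2}$. Since $m_j$ has period $2\pi/L$, each term of this sum has integral at most $CL^{-1}\sum_ba_{bj}^2$. This proves \eqref{eq:mdct}.

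For $0\le x\le2^l\pi$, let $\sigma_l(x)=2^l\sigma(2^{-l}x)$. This function is $1$-Lipschitz and lies between $2x/\pi$ and $x$. Let $\zeta_l(\xi)=\sigma_l(2\pi-|\xi|)\in[2,2\pi]$. For $\gamma=(l,b,j)$ we define
\[
w_\gamma=W_le_{bj},\qquad\omega_\gamma=2^{-l}\zeta_l(\xi_j).
\]
The family is orthonormal by \eqref{eq:mra}. The support of $w_\gamma$ lies in $2^l[bL,(b+2)L+4L+5)$, and $\hat w_\gamma$ contains the factor $\hat v(2^{l-1}\theta)$, which vanishes to order three at $0$. This gives (a).

\emph{Step 3: aliasing.} For an even periodic function $F\ge0$, a change of variable gives
\[
\int_{-\pi}^{\pi}F\,|\widehat{\mathsf Uc}|^2=\int_{-\pi}^{\pi}\big[H(y/2)F(y/2)+H(\pi-y/2)F(\pi-y/2)\big]_{y=|\xi|}\,|\hat c(\xi)|^2d\xi .
\]
We read the bracket as one step of a Markov chain on $[0,\pi]$, which moves from $y$ to $\pi-y/2$ with probability $H(\pi-y/2)$, and to $y/2$ otherwise. For $\mathsf V$ the two probabilities are exchanged. Thus
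\begin{equation}\label{eq:chain}
\int F\,|\widehat{W_lc}|^2=\int\mathbb E\big[F(y_l)\,\big|\,y_0=|\xi|\big]\,|\hat c(\xi)|^2d\xi,
\end{equation}
where the first step is of type $\mathsf V$ and the others are of type $\mathsf U$. The same formula holds for $\mathsf U^l$, with all steps of type $\mathsf U$. The estimates below are uniform in $y_0\in(0,\pi]$.

Put $x_i=2^iy_i$. In a step of type $\mathsf U$, $x_i$ increases by $2^{i+1}(\pi-y_i)$ with probability $H(\pi-y_i/2)$, and is otherwise unchanged. For such a step and large $L$, \eqref{eq:filter} with $q=1$ gives
\[
\mathbb E[y_{i+1}^6\mid y_i]\le(2^{-6}+C/L)\,y_i^6\le2^{-5}y_i^6 .
\]
Hence $\mathbb Ey_i^6\le C2^{-5i}$, and \eqref{eq:filter} with $q=3$ gives $\mathbb E(x_{i+1}-x_i)^3\le CL^{-3}2^{-2i}$ for $i\ge1$. By Minkowski's inequality, $\mathbb E(x_l-x_1)^3\le CL^{-3}$. As $x_1\le2\pi$, we get $\mathbb E\sigma(y_l)^2\le4^{-l}\mathbb Ex_l^2\le C4^{-l}$. In view of \eqref{eq:mra}, this proves (c).

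Now let the first step be of type $\mathsf V$, and put $x_*=2\pi-y_0\in[\pi,2\pi]$. Then $x_1=x_*$, except with probability $H(\pi-y_0/2)$, when $x_1=y_0$. So \eqref{eq:filter} also gives $\mathbb E|x_l-x_*|^3\le CL^{-3}$. The event $x_l<1$ requires $y_0\le x_l<1$, and its probability is at most $CL^{-3}y_0^6$. Let $\varpi(x)=x+1/x$. The quantity $\varpi(x)(\sigma_l(x)^{\pm1}-\sigma_l(x_*)^{\pm1})^2$ is bounded by $C(|x-x_*|^2+|x-x_*|^3)$ for $x\ge1$, and by $Cx^{-3}$ for $x<1$. Consequently,
\[
\mathbb E\varpi(x_l)\le C,\qquad\mathbb E\big[\varpi(x_l)\big(\sigma_l(x_l)^{\pm1}-\sigma_l(x_*)^{\pm1}\big)^2\big]\le CL^{-2}.
\]
Define $\|c\|_l^2=\frac1{2\pi}\int_{-\pi}^\pi\varpi(2^l|\theta|)\,|\hat c(\theta)|^2d\theta$. We have $\widehat{W_l\zeta c}(\theta)=\zeta(2^l\theta)\widehat{W_lc}(\theta)$ for any multiplier $\zeta$, and $\zeta_l(2^ly_l)=\zeta_l(y_0)=\sigma_l(x_*)$. Therefore \eqref{eq:chain} turns the last two bounds into
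\begin{equation}\label{eq:weighted}
\|W_lc\|_l\le C\|c\|,\qquad\big\|(2^l\sigma)^{\pm1}W_lc-W_l\zeta_l^{\pm1}c\big\|_l\le CL^{-1}\|c\| .
\end{equation}

\emph{Step 4: summation over the levels.} Let $a^{(l)}$ be the part of $a$ at level $l$. Apply \eqref{eq:weighted} to $c=\sum_{b,j} a_{lbj}\zeta_l(\xi_j)^{\mp1}e_{bj}$, and \eqref{eq:mdct} with $\zeta=\zeta_l^{\pm1}$. This shows that $\sum_{b,j}a_\gamma(\sigma/\omega_\gamma)^{\pm1}w_\gamma$ is within $CL^{-1}\|a^{(l)}\|$ of $\sum_{b,j}a_\gamma w_\gamma$ in the norm $\|\cdot\|_l$. The difference $g_l$ between the sums for the two signs thus satisfies $\|g_l\|_l\le CL^{-1}\|a^{(l)}\|$. Since $\sum_l\varpi(2^l|\theta|)^{-1}\le C$, the Cauchy--Schwarz inequality gives $\|\sum_lg_l\|^2\le C\sum_l\|g_l\|_l^2$. This is (b).
\end{proof}

\subsection{Wavelets in the degree}

For $R\ge8$, let $\Gamma_R$ be the set of indices with position $b\ge R$. For $\gamma\in\Gamma_R$, our identification turns $w_\gamma$ into the polynomial $\sum_kw_\gamma(k)p_k$. These polynomials are orthonormal and centered. Put
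\[
t_\gamma=bh_l,\qquad\tilde\lambda_\gamma=(2t_\gamma/\omega_\gamma)^2 .
\]
They nearly satisfy the identity $\ip{\varphi'}{f'}=\lambda\ip\varphi f$ that characterizes the Poincar\'e basis.

\begin{prop}\label{prop:fine}
There are an absolute constant $C$ and an integer $R=R(\mu,L)\ge8$ such that, with $\eta=C/L$,
\begin{equation}\label{eq:star}
\Big|\sum_{\gamma\in\Gamma_R}a_\gamma\Big(\tilde\lambda_\gamma^{-1/2}\ip{w_\gamma'}{f'}-\tilde\lambda_\gamma^{1/2}\ip{w_\gamma}f\Big)\Big|\le\eta\,\|a\|\,\|f'\|
\end{equation}
for all finitely supported $a$ and all $f\in H^1(\mu)$.
\end{prop}

\begin{proof}
Put $w_\pm=\sum a_\gamma\tilde\lambda_\gamma^{\pm1/2}w_\gamma$. Suppose first that $\mu=\mu_0$. By \eqref{eq:A} and the antisymmetry of $A$, the sum in \eqref{eq:star} equals $\ip{D_0w_-+Aw_+}{D_0f}$.

Let $g=\partial^{-1}w_-$, $z=\partial^{-2}w_-$ and $d_k=s_{k+1}-s_{k-1}$. Two summations by parts in \eqref{eq:D0} give
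\[
(D_0w_-)_j=2s_j\Big(s_{j+1}g_j+d_{j+2}z_{j+1}+\sum_{k=j+3,j+5,\dots}(d_{k+1}-d_{k-1})z_k\Big).
\]
Here $s_js_{j+1}=j+O(1)$, $d_k=O(s_k^{-1})$, $d_{k+1}-d_{k-1}=O(s_k^{-3})$ and $\|g\|\le2\|z\|$. Hardy's inequality then gives the first of the estimates
\begin{equation}\label{eq:freeze}
\|D_0w_--2\kk\partial^{-1}w_-\|\le C\|\partial^{-2}w_-\|,\qquad\|Ac-(2\kk)^{-1}\partial c\|\le C\|\kk^{-2}c\| .
\end{equation}
The second follows from \eqref{eq:A} and holds for every $c$ supported in $[2,\infty)$.

By \eqref{eq:freeze}, the distance from $D_0w_-+Aw_+$ to the sum in Proposition~\ref{prop:lattice}(b) is bounded by four terms of the form $C\|\sum a_\gamma e_\gamma\|$, where $e_\gamma$ stands in turn for
\[
\tilde\lambda_\gamma^{-1/2}\partial^{-2}w_\gamma,\qquad\tilde\lambda_\gamma^{1/2}\kk^{-2}w_\gamma,\qquad(\kk/t_\gamma-1)\,\omega_\gamma\partial^{-1}w_\gamma,\qquad(t_\gamma/\kk-1)\,\omega_\gamma^{-1}\partial w_\gamma .
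\]
Write $C_L$ for constants depending only on $L$. The length of $I_\gamma$ gives $\|\partial^{-i}w_\gamma\|\le Ch_l^i$ for $i=1,2$, and Proposition~\ref{prop:lattice}(b) then gives $\|\partial w_\gamma\|\le C_L\omega_\gamma$. Hence each $e_\gamma$ has norm at most $C_L/b$, and it is supported within distance one of $I_\gamma$. If $e_\gamma(k)\ne0$, then $1/b\le2h_l/k\le4/R$, and for given $k$ this happens for at most $CL$ indices per level. The sum of $1/b$ over these indices is thus at most $CL/R$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum a_\gamma e_\gamma\Big\|^2\le\frac{CL}R\sum_\gamma a_\gamma^2\,b\,\|e_\gamma\|^2\le\frac{C_L}{R^2}\|a\|^2 .
\]
We conclude that $\|D_0w_-+Aw_+\|\le CL^{-1}\|a\|$ for $R\ge R_0(L)$, which proves \eqref{eq:star} for $\mu_0$. The choice $f=w_-$ in \eqref{eq:star} shows that $a\mapsto D_0w_-$ is bounded on $\ell^2(\Gamma_{R_0})$. Therefore so is $a\mapsto Aw_+$.

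For general $\mu$, Proposition~\ref{prop:transfer} shows that the sum in \eqref{eq:star} equals
\[
\ip{(I+\cK)D_0w_-+(I+\cK^*)^{-1}Aw_+}{Df}.
\]
The left argument differs from $D_0w_-+Aw_+$ by a compact operator applied to $a\in\ell^2(\Gamma_{R_0})$. The sets $\Gamma_R$ decrease to the empty set, so the restriction of this operator to $\ell^2(\Gamma_R)$ has norm at most $1/L$ for large $R$.
\end{proof}

\subsection{Completion of the system}

Take $L$ so large that $\eta\le1/10$, and fix $R$ as above. From now on, $C_1$ denotes constants depending on $\mu$ and $L$. Let $\cS$ be the orthogonal complement of $1$ and of the $w_\gamma$, $\gamma\in\Gamma_R$. Let $\Pi$ be the orthogonal projector onto $\cS$, and put $\cS_m=\cS\cap\cP_m$. We write $|f|_1=\|f'\|$.

\begin{lem}\label{lem:split}
If $f\in H^1(\mu)$, then $\Pi f\in H^1(\mu)$, and $|f|_1^2$ lies between $1-4\eta$ and $1+4\eta$ times
\[
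\sum_{\gamma\in\Gamma_R}\tilde\lambda_\gamma\ip f{w_\gamma}^2+|\Pi f|_1^2 .
\]
\end{lem}

\begin{proof}
Taking $f=w_-$ in \eqref{eq:star} gives $\big||w_-|_1-\|a\|\big|\le\eta\|a\|$. Hence $w_-$ is defined in $H^1(\mu)$ for all $a\in\ell^2(\Gamma_R)$. By \eqref{eq:star} and duality, the sequence $a_\gamma=\tilde\lambda_\gamma^{1/2}\ip f{w_\gamma}$ is square summable for every $f\in H^1(\mu)$. For this sequence, $f=\ip f1+w_-+\Pi f$, so $\Pi f\in H^1(\mu)$. Applying \eqref{eq:star} to $\Pi f$ gives $|\ip{w_-'}{(\Pi f)'}|\le\eta\|a\|\,|\Pi f|_1$. It remains to expand $|w_-+\Pi f|_1^2$.
\end{proof}

In particular $\cS\cap H^1(\mu)$ is dense in $\cS$, and it is compactly embedded. The closed positive form $|\cdot|_1^2$ therefore has an orthonormal basis $(\chi_k)$ of eigenvectors in $\cS$. Let $E_\tau$ be the orthogonal projector onto the span of those with eigenvalue at most $\tau^4$, and define
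\[
|f|_*=\sup_{\tau>0}\ \tau\,|f-E_\tau f|_1 .
\]

\begin{lem}\label{lem:coarse}
For $1\le m\le M$ and $\tau\ge1$:
\begin{enumerate}
\item[(a)] $\Pi\cP_m\subset\cS_{2m}$ and $\dim\cS_M\le\dim\cS_m+C_1\log(2M/m)$;
\item[(b)] $\operatorname{rank}E_\tau\le\dim\cS_{\lceil C_1\tau\rceil}$;
\item[(c)] $|s|_*\le C_1m\,|s|_1$ for all $s\in\cS_m$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\gamma\in\Gamma_R$ and $I_\gamma$ meets $[0,m)$, then $I_\gamma\subset[0,2m)$, because $R\ge8$. This gives $\Pi\cP_m\subset\cS_{2m}$. Consequently, every $f\in\cS$ orthogonal to $\cS_{2m}$ has $P_mf=0$. Next, if $f\in\cS$ and $P_mf=0$, then its coefficient sequence is orthogonal to all the $w_\gamma$ of Proposition~\ref{prop:lattice}, except possibly those with
\begin{equation}\label{eq:except}
-7<b<R\quad\text{and}\quad(R+7)h_l>m .
\end{equation}

(a) Let $f\in\cS_M$ be orthogonal to $\cS_m$. Then $P_{m'}f=0$ for $m'=\max(1,\lfloor m/2\rfloor)$. A sequence supported in $[0,M)$ satisfies $\|f\|\le CM\|\partial f\|$. By Proposition~\ref{prop:lattice}(c), $f$ thus vanishes if it is orthogonal to all levels up to $\log_2M+C$. By \eqref{eq:except}, applied with $m'$, this amounts to at most $C_1\log(2M/m)$ linear conditions.

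(b) Let $M\ge2$, and let $f=E_\tau f$ be orthogonal to $\cS_{2M}$, so that $P_Mf=0$. By \eqref{eq:except} and Proposition~\ref{prop:lattice}(c), $\|\partial f\|\le C_1M^{-1}\|f\|$. Then \eqref{eq:freeze} gives $\|Af\|\le C_1M^{-2}\|f\|$. Using \eqref{eq:A} and Proposition~\ref{prop:transfer},
\[
\|f\|^2=-\ip{Af}{D_0f}\le C_1M^{-2}\|f\|\,|f|_1\le C_1\tau^2M^{-2}\|f\|^2 .
\]
Hence $f=0$ as soon as $M^2>C_1\tau^2$.

(c) Put $g=s-E_\tau s$. For $\tau\le m$ it suffices to note that $|g|_1\le|s|_1$. For $\tau>m$ we write
\[
|g|_1^2=\ip{s'}{g'}=[\rho s'g]_{-1}^1-\ip{s''-V's'}g .
\]
The Nikolskii and Markov inequalities give $\|s'\|_\infty\le C_1m|s|_1$ and $\|s''\|\le C_1m^2|s|_1$. Moreover $\|g\|\le\tau^{-2}|g|_1$. Since $g$ is centered, it vanishes somewhere, so $\|g\|_\infty^2\le C_1\|g\|\,|g|_1$. Altogether $|g|_1\le C_1(m/\tau+m^2/\tau^2)|s|_1$, as required.
\end{proof}

The eigenvectors $\chi_k$ need not reproduce polynomials with finitely many terms. We correct this by a sequence of small direct rotations in the sense of Davis and Kahan~\cite{DK}.

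\begin{lem}\label{lem:rot}
Let $m_i=2^{i^2}$. There are an integer $i_0$ and a unitary operator $U$ on $\cS$ such that $|Uf-f|_1\le\eta|f|_1$ on $\cS\cap H^1(\mu)$, and $U\cS_{m_i}\subset\operatorname{ran}E_{m_{i+1}}$ for all $i\ge i_0$.
\end{lem}

\begin{proof}
We first describe one rotation. Let $E=E_\tau$ and $\delta\le1/20$. Let $F\subset\cS\cap H^1(\mu)$ be a finite-dimensional space on which $|s|_*\le\delta\tau|s|_1$. For $s\in F$ we then have $|s-Es|_1\le\delta|s|_1$ and $|s|_1\le2|Es|_1$. Given $f\in\cS$, let $s$ be the unique element of $F$ such that $Es$ is the $|\cdot|_1$-orthogonal projection of $Ef$ onto $EF$, and set $Xf=s-Es$. Then $X=(I-E)XE$ and
\[
|Xf|_1\le2\delta|Ef|_1,\qquad|Xf|_*\le2\delta\tau|Ef|_1 .
\]
On the range of $E$ we have $|\cdot|_1\le\tau^2\|\cdot\|$ and $|\cdot|_*\le\tau|\cdot|_1$, while on its kernel $\|\cdot\|\le\tau^{-2}|\cdot|_1$. This gives first $\|X\|\le2\delta$. For the adjoint $X^*=EX^*(I-E)$ in $\cS$, it then gives $|X^*f|_1\le2\delta|f|_1$ and $|X^*f|_*\le2\delta\tau|f|_1$.

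The operator $Z=X^*-X$ is antisymmetric, so $T=(I-Z^2)^{-1/2}(I+Z)$ is unitary. We have $T=I+Z\phi(Z)$, where the power series $\phi$ has nonnegative coefficients and $\phi(1/5)\le2$. Therefore
\begin{equation}\label{eq:T}
\|T-I\|\le8\delta,\qquad|Tf-f|_1\le8\delta|f|_1,\qquad|Tf-f|_*\le\tau|f|_1 .
\end{equation}
Each $s\in F$ equals $Es+XEs$, so $(I+Z)s=(I+X^*X)Es$. Since $Z^2$ commutes with $E$, it follows that $TF\subset\operatorname{ran}E$. If $s\in F\cap\operatorname{ran}E$, then $Zs=0$ and $Ts=s$.

Now put $U_{i_0-1}=I$. Suppose that $U_{i-1}$ has been defined and satisfies
\[
|U_{i-1}f-f|_1\le\eta|f|_1,\qquad|U_{i-1}f-f|_*\le4m_i|f|_1 .
\]
By Lemma~\ref{lem:coarse}(c), the space $F=U_{i-1}\cS_{m_i}$ meets the condition above with $\tau=m_{i+1}$ and $\delta_i=2(C_1+4)m_i/m_{i+1}=(C_1+4)4^{-i}$. Let $T_i$ be the corresponding rotation, and set $U_i=T_iU_{i-1}$. We choose $i_0$ such that $\prod_{i\ge i_0}(1+8\delta_i)\le1+\eta$, which also ensures $\delta_i\le1/20$. By \eqref{eq:T}, both induction hypotheses carry over to $U_i$, and $U_i$ converges in the operator norms of $\|\cdot\|$ and of $|\cdot|_1$ to a unitary operator $U$. The space $U_i\cS_{m_i}$ lies in $\operatorname{ran}E_{m_{i+1}}$ and is fixed pointwise by every later rotation. Hence it equals $U\cS_{m_i}$.
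\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The operator $U$ is invertible on $\cS\cap H^1(\mu)$ by a Neumann series. The functions
\[
1,\qquad w_\gamma\quad(\gamma\in\Gamma_R),\qquad U^{-1}\chi_k
\]
thus belong to $H^1(\mu)$ and form an orthonormal basis of $L^2(\mu)$. The sum of the numbers $\ip f{U^{-1}\chi_k}^2$, weighted by the eigenvalues, equals $|U\Pi f|_1^2$. By Lemmas~\ref{lem:split} and~\ref{lem:rot}, the hypothesis of Lemma~\ref{lem:crit} holds with $\kappa_\pm=1+O(1/L)$. We obtain an $\varepsilon$-Poincar\'e basis for a suitable even $L\le C/\varepsilon$.

Let $m$ be large, and let $i\ge i_0$ satisfy $m_{i-1}<2m\le m_i$. We count the basis functions that are not orthogonal to $\cP_m$. Since $U\Pi\cP_m\subset\operatorname{ran}E_{m_{i+1}}$, Lemma~\ref{lem:coarse} bounds the number of such functions $U^{-1}\chi_k$ by
\begin{equation}\label{eq:count}
\operatorname{rank}E_{m_{i+1}}\le\dim\cS_m+C_1\log(m_{i+1}/m_{i-1})\le\dim\cS_m+C_1\sqrt{\log m}.
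\end{equation}
If $w_\gamma$ is neither in $\cP_m$ nor orthogonal to it, then $m\in I_\gamma$. This happens for at most $14L$ indices per level, and only for levels with $h_l\le m$. Finally, the constant, the $w_\gamma$ that lie in $\cP_m$, and the space $\cS_m$ are mutually orthogonal in $\cP_m$, so together they account for at most $m$ dimensions. Hence
\[
N(m)\le m+14L\log_2m+C_1\sqrt{\log m}.
\]
As $N$ is nondecreasing and $C_1\sqrt{\log m}\le\log m+C_1^2$, this gives the stated bound for all $m$.

Likewise, $p_k$ has a nonzero coefficient on at most $14L\log_2(k+1)$ of the $w_\gamma$. By \eqref{eq:count} and Lemma~\ref{lem:coarse}(a) with $\cS_1=\{0\}$, it has at most $C_1\log(k+2)$ other nonzero coefficients.
\end{proof}

\section{Optimality of the overhead}\label{sec:lower}

The lower bound comes from an uncertainty principle. An element of an $\varepsilon$-Poincar\'e basis has a well-defined frequency, and this forces it to spread over many degrees.

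\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that all $N(m)$ are finite. Since $\sum_n\|P_m\psi_n\|^2=m$,
\begin{equation}\label{eq:excess}
N(m)-m=\sum_{n:\,r_n<m}\big(1-\|P_m\psi_n\|^2\big).
\end{equation}
Put $\Lambda_n=\sqrt{\lambda_n}$ and $\beta=\varepsilon/(2\sqrt{1+\varepsilon})$.

\emph{Step 1: concentration in frequency.} Let $g_n=\psi_n'/\Lambda_n$, and let $(g_n^*)$ be the dual Riesz basis. By Lemma~\ref{lem:crit}, $\ip{g_n^*}{f'}=\Lambda_n\ip{\psi_n}f$ for all $f\in H^1(\mu)$. Kantorovich's inequality gives $\|g_n^*\|^2=G_{nn}(G^{-1})_{nn}\le1+\beta^2$, and hence $\|g_n-g_n^*\|\le\beta$. By Proposition~\ref{prop:transfer},
\[
\Lambda_n^{-1}\ip{D_0\psi_n}{D_0f}-\Lambda_n\ip{\psi_n}f=\ip{(I+\cK)^{-1}g_n-(I+\cK^*)g_n^*}{D_0f}.
\]
Both $g_n$ and $g_n^*$ tend weakly to zero, and $\cK$ is compact. So for $n\ge n_0$ the right-hand side is at most $2\beta\|D_0f\|$ in absolute value. Let $\psi_n^0=\sum_j\ip{\psi_n}{p_j}p_j^0\in L^2(\mu_0)$. In the cosine basis \eqref{eq:cos}, this estimate reads
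\begin{equation}\label{eq:conc}
\sum_{k\ge1}\Big(\frac{z_k}{\Lambda_n}-\frac{\Lambda_n}{z_k}\Big)^2\ip{\psi_n^0}{\varphi_k}_{\mu_0}^2\le4\beta^2\qquad(n\ge n_0).
\end{equation}
Define $q>1$ by $q-1/q=8\beta$, and let $J_n=\{k:\Lambda_n/q\le z_k\le q\Lambda_n\}$. By \eqref{eq:conc}, the part of $\psi_n^0$ with frequencies outside $J_n$ has norm at most $1/4$.

\emph{Step 2: spreading in degree.} The Fourier transform of a Legendre polynomial is a Bessel function:
\[
\Big|\int p_j^0(x)e^{\mathrm izx}d\mu_0(x)\Big|^2=(2j+1)\frac\pi{2z}\,\mathrm J_{j+1/2}(z)^2 .
\]
For $z>\nu\ge1/2$ one has $\mathrm J_\nu(z)^2\le2/(\pi\sqrt{z^2-\nu^2})$ \cite[\S13.74]{Watson}. Therefore $\ip{p_j^0}{\varphi_k}_{\mu_0}^2\le16M/z_k^2$ whenever $j<2M$ and $z_k\ge4M$.

Let $M$ be large, and suppose that $\Lambda_n\ge4qM$, which forces $n\ge n_0$. Comparison with an integral gives
\[
\sum_{k\in J_n}z_k^{-2}\le\frac{q^2}{\Lambda_n^2}+\frac{16\beta}{\pi\Lambda_n}\le\frac{6\beta}{\Lambda_n}.
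\]
For $r_n<m\le2M$, the function $P_m\psi_n$ involves only the degrees $r_n\le j<m$. Step 1 and the Cauchy--Schwarz inequality give $\|P_m\psi_n\|\le\frac14+(96\beta M(m-r_n)/\Lambda_n)^{1/2}$. Hence
\begin{equation}\label{eq:spread}
\|P_m\psi_n\|\le\frac12\qquad\text{if}\quad m\le2M\quad\text{and}\quad0<m-r_n\le\frac{\Lambda_n}{1536\,\beta M}.
\end{equation}

\emph{Step 3: many high frequencies are needed.} Let $1\le k\le M/8$. Take $\lfloor M/4\rfloor$ consecutive integers in $[M/2,M-2]$, and let $h$ range over the span of the first $k$ discrete sine modes on them. Then $\|\partial h\|\le CkM^{-1}\|h\|$. Put $y_j=s_jh_j$ and $f=Ay$. By \eqref{eq:A}, we have $f\in\cP_M$, $D_0f=y$ and $\|f\|\le CkM^{-2}\|y\|$. Since $y$ is supported beyond $M/2$ and $\cK$ is compact, $\|f'\|=\|(I+\cK)y\|\ge\|y\|/2$ for large $M$. We have thus found a $k$-dimensional subspace of $\cP_M$ on which
\[
\frac{M^4}{Ck^2}\|f\|^2\le\|f'\|^2\le(1+\varepsilon)\sum_{n:\,r_n<M}\lambda_n\ip f{\psi_n}^2 .
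\]
List the indices with $r_n<M$ as $n_1,n_2,\dots$, by decreasing $\Lambda_n$. Choosing $f\neq0$ in this subspace orthogonal to $\psi_{n_1},\dots,\psi_{n_{k-1}}$, we obtain
\[
\Lambda_{n_k}\ge\frac{M^2}{Ck\sqrt{1+\varepsilon}}.
\]

\emph{Step 4: summation.} Recall that $\beta\sqrt{1+\varepsilon}=\varepsilon/2$. For $M^{1/4}\le k\le M^{3/4}$ and large $M$, Step 3 gives $\Lambda_{n_k}\ge4qM$. For a small absolute constant $c_0>0$, it also gives
\[
\ell_k:=\Big\lfloor\frac{c_0M}{\varepsilon k}\Big\rfloor\le\min\Big\{M,\frac{\Lambda_{n_k}}{1536\,\beta M}\Big\}.
\]
By \eqref{eq:spread}, the function $\psi_{n_k}$ contributes at least $3/4$ to \eqref{eq:excess} for $\ell_k$ values of $m\le2M$. Therefore, for all large $M$,
\[
\sum_{m=1}^{2M}\big(N(m)-m\big)\ge\frac34\sum_{M^{1/4}\le k\le M^{3/4}}\ell_k\ge\frac{c_0}{4\varepsilon}\,M\log M .
\]
Since all terms $N(m)-m$ are nonnegative, the theorem follows.
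\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, exact orthogonality of the derivatives determines the Poincar\'e basis, and infinitely many terms are then needed to reproduce a linear function. We have shown that orthogonality up to $\varepsilon$ costs an overhead of order $\varepsilon^{-1}\log m$ at degree $m$, and that on average no basis does better. The convergence rate of PCE, its sparsity up to logarithmic factors, and the derivative identities of PoinCE up to $\varepsilon$ can thus be obtained in one basis, with no weight on the derivatives.

The results have three limits. First, they are asymptotic in the degree: the constant $C_1$ comes from a compactness argument and is not explicit, and we make no claim about numerical performance at low degrees. Second, we control the isotropy of the derivative regressions but not their coherence. Indeed, \eqref{eq:uv} shows that $\sum_{n<N(m)}\psi_n(1)^2\ge\sum_{k<m}p_k(1)^2$ is at least of order $m^2$. Hence no basis with $N(m)=O(m)$, PCE included, is uniformly bounded. Third, unbounded inputs and densities that vanish at the boundary are not covered, and the optimal overhead for them remains to be determined.

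\begin{thebibliography}{99}\small

\bibitem{AS} B.~Adcock and Y.~Sui. Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements. \emph{Constr. Approx.} 50, 2019.

\bibitem{CM} R.~Coifman and Y.~Meyer. Remarques sur l'analyse de Fourier \`a fen\^etre. \emph{C. R. Acad. Sci. Paris S\'er. I} 312, 1991.

\bibitem{Daub} I.~Daubechies. Orthonormal bases of compactly supported wavelets. \emph{Comm. Pure Appl. Math.} 41, 1988.

\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.

\bibitem{GNZ} L.~Guo, A.~Narayan and T.~Zhou. A gradient enhanced $\ell_1$-minimization for sparse approximation of polynomial chaos expansions. \emph{J. Comput. Phys.} 367, 2018.

\bibitem{IN} A.~Iserles and S.~P. N{\o}rsett. From high oscillation to rapid approximation I: modified Fourier expansions. \emph{IMA J. Numer. Anal.} 28, 2008.

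\bibitem{Jaffard} S.~Jaffard. Wavelet methods for fast resolution of elliptic problems. \emph{SIAM J. Numer. Anal.} 29, 1992.

\bibitem{LS} R.~A. Lorentz and A.~A. Sahakian. Orthogonal trigonometric Schauder bases of optimal degree for $C(K)$. \emph{J. Fourier Anal. Appl.} 1, 1994.

\bibitem{L} N.~L\"uthen, O.~Roustant, F.~Gamboa, B.~Iooss, S.~Marelli and B.~Sudret. Global sensitivity analysis using derivative-based sparse Poincar\'e chaos expansions. arXiv:2107.00394, 2021.

\bibitem{Malvar} H.~S. Malvar. Lapped transforms for efficient transform/subband coding. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38, 1990.

\bibitem{PHD} J.~Peng, J.~Hampton and A.~Doostan. On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization. \emph{J. Comput. Phys.} 310, 2016.

\bibitem{Rakh} E.~A. Rakhmanov. On the asymptotics of the ratio of orthogonal polynomials. II. \emph{Math. USSR Sb.} 46, 1983.

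\bibitem{RGI} O.~Roustant, F.~Gamboa and B.~Iooss. Parseval inequalities and lower bounds for variance-based sensitivity indices. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{RLHS} O.~Roustant, N.~L\"uthen, D.~Heredia and B.~Sudret. Gradient-enhanced global sensitivity analysis with Poincar\'e chaos expansions. arXiv:2510.03056, 2025.

\bibitem{SW} J.~Shen and L.-L. Wang. Fourierization of the Legendre--Galerkin method and a new space--time spectral method. \emph{Appl. Numer. Math.} 57, 2007.

\bibitem{Skopina} M.~A. Skopina. Orthogonal polynomial Schauder bases in $C[-1,1]$ with optimal growth of degrees. \emph{Sb. Math.} 192, 2001.

\bibitem{SK} I.~M. Sobol' and S.~Kucherenko. Derivative based global sensitivity measures and their link with global sensitivity indices. \emph{Math. Comput. Simulation} 79, 2009.

\bibitem{Sudret} B.~Sudret. Global sensitivity analysis using polynomial chaos expansions. \emph{Reliab. Eng. Syst. Saf.} 93, 2008.

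\bibitem{Watson} G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
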